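# A Square-Root Barrier in Structured Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured matrix completion (SMC) recovers a matrix from about $m$ of its rows and $m$ of its columns. The method of Cai, Cai and Zhang is rate optimal when the singular values have a large gap. Simulations suggested that the gap can be dispensed with, and the analysis for smoothly decaying spectra was left open. We resolve this problem, up to logarithmic factors, in the random matrix model used for those simulations. The method stops where the relative spacing of the singular values falls to $m^{-1/2}$. For singular values $j^{-\alpha}$ it selects rank about $\sqrt m$ and has squared error about $m^{1/2-\alpha}$, while the optimal rate is $m^{1-2\alpha}$. For geometric decay it can be no better than the zero estimator although exponentially accurate recovery is possible.

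The obstruction applies to every stable Schur complement estimator whose two projections are learned from the row and column Gram matrices. Under polynomial decay, using $b$ further bits of information to choose the projections raises the attainable rank to at most order $\sqrt m\,b^{1/4}$. For $1/2<\alpha\le1$, even an oracle choice of rank, with no stability constraint, loses a power of $m$. The proofs rest on a quantization phenomenon: on a nearly flat stretch of the spectrum, such an estimator recovers on average either all of each singular component or none of it.

## 1 Introduction

When studies that use different platforms are combined, the missing entries form a block. Cai, Cai and Zhang (2016), henceforth CCZ, formalized this as structured matrix completion. One observes three blocks of
$$
A=\begin{bmatrix}A_{11}&A_{12}\\ A_{21}&A_{22}\end{bmatrix}\in\mathbb R^{p_1\times p_2},\qquad A_{11}\in\mathbb R^{m_1\times m_2},
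$$
and wishes to recover $A_{22}$. The same pattern arises in causal panel data (Bai and Ng, 2021; Yan and Wainwright, 2024) and in skeleton approximation (Chiu and Demanet, 2013). After a random rotation it becomes the problem of recovering a matrix from a two-sided sketch (Tropp et al., 2017; Epperly and Webber, 2026).

Most methods for these problems invert a reduced form of $A_{11}$, called the core. A square core obtained from random projections is known to be badly conditioned, and the usual remedy is to make it rectangular (Tropp et al., 2017; Park and Nakatsukasa, 2024). CCZ keep the core square and learn the projections by two principal component analyses, one of the observed rows and one of the observed columns. They then take the largest rank at which the inversion is stable.

### 1.1 Completion without a Spectral Gap

The theory of CCZ requires a large ratio between two consecutive singular values. Their genomic data have no such gap, with singular values decaying roughly like $j^{-0.88}$. From simulations with Haar distributed singular vectors, they concluded that sufficiently fast decay can replace the gap, and they posed the theoretical analysis as an open problem.

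The results cited above do not settle it, because their projections are either independent of the data or coupled through $A_{11}$. Relative perturbation theory (Jirak and Wahl, 2020) shows that, under polynomial decay, a principal subspace can be estimated up to dimension roughly $\sqrt m$. It does not say what happens beyond that point. The CCZ method needs much less than accurate subspaces: it needs a stable core at just one of about $m$ candidate ranks. We show that, with high probability, no rank much larger than $\sqrt m$ gives one.

### 1.2 Main Findings

Let $m_1$ and $m_2$ be of order $m$, and let the singular values be $j^{-\alpha}$ with $\alpha>1/2$. Up to logarithmic factors, the squared Frobenius errors are as follows.

| Procedure | Squared error |
|---|---|
| CCZ algorithm, any fixed threshold constant $c>1$ | $m^{-(2\alpha-1)/2}$ |
| Any stable square core chosen from the Gram matrices and $b$ further bits | at least $(\sqrt m\,b^{1/4})^{-(2\alpha-1)}$ |
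| CCZ estimator at the best rank in hindsight, $\alpha\le1$ | at least $m^{-2(2\alpha-1)/3}$ |
| Best possible | $m^{-(2\alpha-1)}$ |

The first three lines are the contribution of this paper. The last is essentially known from the sketching literature and serves as a benchmark. For singular values $e^{-\theta j}$ we find a transition from near-perfect recovery to complete failure at $\theta\approx m^{-1/2}$.

The main tool is a finite-sample relation between the trace of a matrix under random rotation and the number of its large singular values. Its limiting form belongs to the theory of the single ring theorem (Haagerup and Larsen, 2000; Guionnet, Krishnapur and Zeitouni, 2011; Belinschi et al., 2017). We need a version with no regularity assumptions, under a tilted Haar measure, and with very small failure probability. We derive it by a change of variables, in the tradition of Schwinger–Dyson equations.

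### 1.3 Organization of the Paper

Section 2 describes the model and the class of estimators. Section 3 states the results, and Section 4 compares them with the simulations reported by CCZ. Section 5 discusses limitations. All proofs are in the Supplement.

## 2 Schur Complement Estimators: Methodology

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The observed rows are $A_{1\bullet}=[A_{11},A_{12}]$, and the observed columns are $A_{\bullet1}=[A_{11}^\top,A_{21}^\top]^\top$. The notation $X\lesssim_P Y$ means that $X/Y$ is bounded in probability as $m\to\infty$. The constant $C$ may change from line to line.

### 2.1 The Random Matrix Model

Throughout,
$$
A=U\Sigma V^\top,\qquad \Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_d),\qquad \sigma_1\ge\dots\ge\sigma_d>0 .
$$
Here $\Sigma$ is fixed, and $U\in\mathbb R^{p_1\times d}$ and $V\in\mathbb R^{p_2\times d}$ are independent Haar distributed matrices with orthonormal columns. The simulations of CCZ take $d=\min(p_1,p_2)$. Let $U_1,V_1$ be the first $m_1,m_2$ rows of $U,V$, and let $U_2,V_2$ be the remaining rows. Put $\sigma_j=0$ for $j>d$, and let
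$$
t_r=\Big(\sum_{j>r}\sigma_j^2\Big)^{1/2}
$$
be the error of the best rank-$r$ approximation.

We assume $m\le m_1,m_2\le2m$ and $d\ge m$. The lower bounds for Schur complement estimators also use the condition
$$
d\ge Km,\qquad p_1\le m^{10},\qquad \sigma^2_{\lceil3p_1/4\rceil}\le\tfrac12\sigma^2_{\lceil p_1/4\rceil},\tag{1}
$$
where $K$ is a large constant. The ratio 2 and the exponent 10 can be replaced by any fixed numbers.

### 2.2 The SMC Algorithm and Separated Pairs

Let $M\in\mathbb R^{m_1\times s}$ and $N\in\mathbb R^{m_2\times s}$ have orthonormal columns. When the core $M^\top A_{11}N$ is invertible, define
$$
D=A_{21}N(M^\top A_{11}N)^{-1},\qquad \hat A_{22}(M,N)=DM^\top A_{12}.\tag{2}
$$
For $s=0$ the estimator is zero. We call $(M,N)$ **$c$-stable** if the core is invertible and $\|D\|\le c\sqrt{p_1/m_1}$.

> **The SMC algorithm** (Algorithm 2 of CCZ, row thresholding).
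>
> 1. Let $M_s$ and $N_s$ consist of the $s$ leading eigenvectors of $A_{1\bullet}A_{1\bullet}^\top$ and $A_{\bullet1}^\top A_{\bullet1}$.
> 2. Let $\hat r$ be the largest $s\le\min(m_1,m_2)$ for which $(M_s,N_s)$ is $c$-stable.
> 3. Return $\hat A_{22}=\hat A_{22}(M_{\hat r},N_{\hat r})$.

CCZ recommend $c=2$. Column thresholding is the same procedure applied to $A^\top$.

A **separated pair** is any pair $(M,N)$ that is a measurable function of the two Gram matrices $A_{1\bullet}A_{1\bullet}^\top$ and $A_{\bullet1}^\top A_{\bullet1}$. The function may depend on $\Sigma$. Our lower bounds hold simultaneously over a fixed list of such functions, so the final choice from the list may use all the data, or even $A_{22}$. A list of length $2^b$ describes a procedure that uses $b$ bits beyond the Gram matrices to choose its projections. The SMC algorithm has a list of length at most $2m+1$.

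### 2.3 The Recovered Share of a Component

Put $F=\Sigma V_1^\top N$. The core equals $M^\top U_1F$, and
$$
\hat A_{22}(M,N)=U_2\Pi\Sigma V_2^\top,\qquad \Pi=F(M^\top U_1F)^{-1}M^\top U_1.\tag{3}
$$
The $d\times d$ matrix $\Pi$ is an oblique projection with trace $s\le2m$. The estimator gives the $j$th singular component of $A$ the coefficient $\Pi_{jj}\sigma_j$, so $\Pi_{jj}$ is the share of that component that is recovered.

A **window** is a set $W$ of consecutive indices in $\{1,\dots,d\}$. Let $\Pi_W$ be the corresponding principal submatrix of $\Pi$, and let $\tau_W=\mathrm{tr}(\Pi_W)/|W|$ be the average share on $W$.

## 3 Theoretical Analysis

One might expect $\tau_W$ to fall gradually from one to zero as the window moves down the spectrum. The first result shows that, on a nearly flat window, intermediate values force $\Pi_W$ to be large.

**Proposition 1 (Quantization).** *There is an absolute constant $K$, and for every $\varepsilon\in(0,1/4]$ there is $\eta>0$, such that the following holds under (1). Let $W$ be a window of size $k\le p_1/K$, and put $\delta=\max_{i,j\in W}\log(\sigma_i/\sigma_j)$. Suppose that*
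$$
2\le h\le\eta k,\qquad \delta\big(1+\sqrt{m/k}\big)\le\eta/\log h.\tag{4}
$$
*Then there is an event $\mathcal G_W$ of probability at least $1-e^{-k}$, not depending on the pair, such that for every separated pair*
$$
P\Big(\mathcal G_W,\ \Pi\text{ is defined},\ \|\Pi_W\|_F^2\le\eta kh,\ \mathrm{dist}(\tau_W,\{0,1\})>\varepsilon\Big)\le6(\log h)\,e^{-\eta k^2/h^2}.
$$

For a stable pair, $\tau_W$ changes little when $W$ moves by one index. It therefore cannot pass from one to zero while the spectrum stays flat. It cannot remain near one either, since $\mathrm{tr}\,\Pi\le2m$. This gives the main theorem.

**Theorem 1 (The Barrier).** *Fix $c\ge1$ and $\varepsilon\in(0,1)$. There are $K,\eta>0$ such that the following holds under (1) for all large $m$. Let $\log^2m\le b\le\eta m^2$ and $0\le r\le m$, and suppose that*
$$
\log\frac{\sigma_j}{\sigma_{j+1}}\le\frac{\eta}{\sqrt m\,b^{1/4}}\qquad\text{for all } r<j<d.\tag{5}
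$$
*Take any list of at most $2^b$ separated pairs. With probability at least $1-1/m$, every $c$-stable pair in the list satisfies*
$$
\|\hat A_{22}(M,N)-A_{22}\|_F\ge(1-\varepsilon)t_r-2t_m .
$$
*In particular, this holds for the SMC algorithm when the right side of (5) is $\eta/\sqrt{m\log m}$.*

**Remark 1.** For $\sigma_j=j^{-\alpha}$, condition (5) holds with $r$ of order $\sqrt m\,b^{1/4}$. If $b=o(m^2)$, then $t_m=o(t_r)$. To attain the optimal rate with a stable square core, one must therefore use order $m^2$ bits beyond the Gram matrices. This is the order of the number of entries of $A_{11}$.

The next theorem shows that the scale $m^{-1/2}$ in (5) is correct. When $\sigma_r>\sigma_{r+1}$, define
$$
\zeta=\frac{\sigma_r^2+\sigma_{r+1}^2}{2},\qquad \omega_j=\frac{\sigma_j^2}{|\sigma_j^2-\zeta|},\qquad \rho_r=\big(\max_j\omega_j\big)\sum_j\omega_j .
$$
The quantity $\rho_r$ is a form of the relative gap measure of Jirak and Wahl (2020).

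**Theorem 2 (Upper Bound).** *Fix $c>1$. There is $C=C(c)$ such that, for every spectrum, every $1\le r\le m$ and every $x>0$, the SMC algorithm satisfies*
$$
P(\hat r<r)\le C\sqrt{\rho_r/m}\qquad\text{if }\sigma_r>\sigma_{r+1},\tag{6}
$$
$$
P\big(\hat r\ge r,\ \|\hat A_{22}-A_{22}\|_F>x\,t_r\big)\le9(1+c)^2/x^2+C\sqrt{r/m}.\tag{7}
$$

For comparison, consider the **rectangular variant** of the algorithm. It takes the largest $s$ for which $A_{11}N_s$ has full column rank and $D'=A_{21}N_s(A_{11}N_s)^\dagger$ has norm at most $c\sqrt{p_1/m_1}$. It returns $D'A_{12}$. This is the least squares step used by Tropp et al. (2017) and Yan and Wainwright (2024).

**Proposition 2 (Benchmark).** *Fix $c>1$. There is $\eta>0$ such that, for every spectrum, the rectangular variant has Frobenius error $\lesssim_Pt_{\lfloor\eta m\rfloor}$. Every estimator, even one that knows $\Sigma$, has Frobenius error at least $t_{6m}$ with probability at least $1/2$.*

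We now specialize to the two standard patterns of decay.

**Corollary 1 (Polynomial Decay).** *Fix $c>1$ and $\alpha>1/2$, and let $\sigma_j=j^{-\alpha}$ for $j\le d$. Suppose $p_1\le m^{10}$ and $d\ge Km$ for a sufficiently large constant $K$. The SMC algorithm satisfies*
$$
\sqrt{m/\log m}\ \lesssim_P\ \hat r\ \lesssim_P\ \sqrt{m\log m},
$$
$$
(m\log m)^{1/2-\alpha}\ \lesssim_P\ \|\hat A_{22}-A_{22}\|_F^2\ \lesssim_P\ (m/\log m)^{1/2-\alpha}.
$$
*The optimal squared error is of order $m^{1-2\alpha}$.*

**Corollary 2 (Geometric Decay).** *Fix $c>1$, and let $\sigma_j=e^{-\theta j}$ for $j\le d$. Suppose $\theta\le1$, $\theta m\to\infty$, $d/m\to\infty$ and $p_1\le m^{10}$.*

1. *If $\theta\sqrt{m/\log m}\to\infty$, the SMC algorithm satisfies $\|\hat A_{22}-A_{22}\|_F\lesssim_P\|A\|_F/m$.*
2. *If $\theta\sqrt{m\log m}\to0$, it satisfies $\|\hat A_{22}-A_{22}\|_F\ge(1-o_P(1))\|A\|_F$.*

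*In both cases the rectangular variant has error $\lesssim_Pe^{-\eta\theta m}\|A\|_F$.*

**Remark 2.** Take $\theta=m^{-0.6}$. Then $A$ has rank $m^{0.7}$ up to a relative error $\exp(-m^{0.1})$, and far more rows and columns than that are observed. The SMC algorithm is nevertheless asymptotically no better than filling the block with zeros.

Finally, one may drop the stability requirement and choose the rank in some other way. For the spectra that motivated the problem, this does not restore the optimal rate.

**Theorem 3 (Arbitrary Rank Selection).** *Fix $\alpha>1/2$ and let $\sigma_j=j^{-\alpha}$ for $j\le d$. Suppose $p_1\le m^{10}$ and $d\ge Km$ for a sufficiently large constant $K$. Take any list of at most $m^{10}$ separated pairs. For all large $m$, with probability at least $1-1/m$, every pair in the list with an invertible core satisfies*
$$
\|\hat A_{22}(M,N)-A_{22}\|_F\ge(\log m)^{-5}\min\big\{m^{-(2\alpha-1)/3},\,d^{1-\alpha}\big\}-2t_m .
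$$

**Remark 3.** Since $t_m\asymp m^{-(2\alpha-1)/2}$, this bound exceeds the optimal error by a power of $m$ whenever $\alpha\le1$. When $d=O(m)$ it does so for every $\alpha>1/2$. It covers Algorithm 1 of CCZ at every rank and their Algorithm 2 at every threshold.

## 4 Comparison with Published Simulations

CCZ report a simulation designed to resemble their ovarian cancer data, with $p_1=1148$, $p_2=1225$, $m_1=230$ and $m_2=426$. The relative Frobenius losses in their Table 1 are $0.2879$ for $\alpha=0.8777$ and $0.1794$ for $\alpha=1$.

For these two spectra, $t_r/t_0$ takes the reported values at $r\approx15$ and $r\approx18$. Thus several hundred observed rows and columns gave the accuracy of a truncation at rank 15 to 18. For comparison, $\sqrt{m_1}\approx15$ and $\sqrt{m_2}\approx21$. Our unspecified constants do not allow a formal prediction at these dimensions, but the figures are consistent with Corollary 1.

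## 5 Discussions

The performance of the SMC algorithm is governed by the spacing of the singular values as well as by the size of their tail. A large gap is unnecessary. For the spectra of Corollaries 1 and 2, however, a relative spacing of about $m^{-1/2}$ at the truncation point is both necessary and sufficient. In practice the rectangular variant removes the difficulty and keeps the same threshold. Its left projection is the range of $A_{11}N_s$, so it is not separated.

Several questions remain open. The bounds in Corollaries 1 and 2 differ by logarithmic factors. We have not shown that the dependence on $b$ in Theorem 1, or the exponent in Theorem 3, is attained. The proofs also use Haar invariance. Proposition 1 needs it only for $U$, but we do not treat uniformly sampled rows of a fixed matrix.

---

# Supplement

## S1 Technical Tools

Lemmas 1 and 4 are standard in nature. Lemma 2 is the main step.

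**Lemma 1.** *Let $\Xi$ be an $a\times q$ corner of an $n\times n$ Haar orthogonal matrix.*

1. *With probability at least $1-e^{-q}$, $\ \|n\Xi^\top\Xi-aI\|\le C(\sqrt{aq}+q)$.*
2. *For every fixed symmetric matrix $J$,*
$$
E\big\|J\big(\tfrac na\Xi^\top\Xi-I\big)J\big\|\le C\Big(\sqrt{\|J^2\|\,\mathrm{tr}(J^2)/a}+\mathrm{tr}(J^2)/a\Big).
$$

**Lemma 2.** *For every $\varepsilon\in(0,1/4]$ there is $\eta>0$ with the following property. Let $2\le h\le\eta k$ and $\beta\le\eta/\log h$. Let $O\in SO(k)$ have a smooth density $e^{\varphi}$ with respect to Haar measure, where*
$$
\Big|\frac{d}{du}\varphi(Oe^{uX})\big|_{u=0}\Big|\le\beta k\|X\|_*\qquad\text{for all $O$ and all antisymmetric $X$.}
$$
*For any fixed $R_0\in\mathbb R^{k\times k}$, put $R=R_0(I-R_0+OR_0)^{-1}O$. Then*
$$
P\Big(\|R\|_F^2\le\eta kh,\ \mathrm{dist}\big(\mathrm{tr}(R)/k,\{0,1\}\big)>\varepsilon\Big)\le6(\log h)\,e^{-\eta k^2/h^2}.
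$$

The next lemma relates the error in the missing block to $\Pi$.

**Lemma 3.** *For $\varepsilon\in(0,1/2]$ there is $K$ such that, if $d\ge Km$, the following hold with probability at least $1-2e^{-m}$. First, $\|U_2v\|\ge\|v\|/2$ for all $v$ in the range of $\Sigma V_1^\top$. Second, for all $(M,N)$ with an invertible core,*
$$
\|\hat A_{22}(M,N)-A_{22}\|_F\ge(1-\varepsilon)\|(I-\Pi)\Sigma\|_F-2t_m .
$$

**Lemma 4.** *Let $S$ and $B$ be symmetric, with $S$ invertible and $\|B\|\le\varepsilon\le1/2$. Then $\hat S=S+|S|^{1/2}B|S|^{1/2}$ has the same inertia as $S$. The projections onto the positive eigenspaces of $S$ and $\hat S$ differ by at most $\varepsilon$ in spectral norm.*

### Proofs of the Technical Lemmas

**Proof of Lemma 1.** Write an $a\times n$ standard Gaussian matrix as $G=(GG^\top)^{1/2}Q$. Then $Q$ has Haar orthonormal rows and is independent of $GG^\top$, so $E[G^\top G\mid Q]=nQ^\top Q$. By Jensen's inequality, the mean of any convex function of $n\Xi^\top\Xi$ is at most its mean under the $q\times q$ Wishart law with $a$ degrees of freedom.

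Part 2 now follows from Theorem 4 of Koltchinskii and Lounici (2017), which gives the stated bound for the sample covariance of $a$ independent $N(0,J^2)$ vectors.

For Part 1, every unit vector $v$ satisfies $E\exp\{\lambda(n\|\Xi v\|^2-a)\}\le e^{2a\lambda^2}$ for $|\lambda|\le1/4$. Hence $|n\|\Xi v\|^2-a|\le C(\sqrt{aq}+q)$ except with probability $2e^{-4q}$. A union bound over a $1/4$-net of size at most $9^q$ finishes the proof. $\square$

**Proof of Lemma 2.** The determinant of $I-R_0+OR_0$ is analytic on $SO(k)$ and equals one at $O=I$. Thus $R$ is defined almost surely.

*Step 1: regularization.* For $x\ge1$ put
$$
P=R^\top R(R^\top R+x^2I)^{-1},\quad P'=RR^\top(RR^\top+x^2I)^{-1},\quad Y=R(I-P),
$$
and set $y=\mathrm{tr}\,Y$ and $z=x\,\mathrm{tr}\,P=x\,\mathrm{tr}\,P'$. The orthogonal projection onto the subspace $\{(xv,Rv):v\in\mathbb R^k\}$ is
$$
\begin{bmatrix}I-P&Y^\top/x\\ Y/x&P'\end{bmatrix}.
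$$
Write $R=R_0Z^{-1}$ with $Z=O^\top(I-R_0)+R_0$. The subspace is then the range of $w\mapsto(xZw,R_0w)$, a map that is injective for every $O$. So $P$, $P'$ and $Y$ extend smoothly to all of $SO(k)$, and the relations among them below extend by continuity. From the singular value decomposition of $R$,
$$
\|Y\|\le x/2,\qquad \|Y\|_F^2=x^2\,\mathrm{tr}(P-P^2)\le xz.\tag{8}
$$

Let a dot denote the derivative along $Oe^{uX}$ at $u=0$. Since $\dot Z=-X(Z-R_0)$, we have $\dot R=RX(I-R)$. Differentiating the definitions gives
$$
\dot Y=(I-P')\dot R(I-P)-x^{-2}Y\dot R^\top Y=YX-YXY-x^2P'XP,\tag{9}
$$
$$
\mathrm{tr}\,\dot P=2\,\mathrm{tr}\{PX(I-P-Y)\}=-2\,\mathrm{tr}(PXY).\tag{10}
$$

*Step 2: a vector field and its divergence.* Consider the vector field on $SO(k)$ that moves $O$ in the direction $X=Y-Y^\top$. Let $\partial_{ij}$ be the derivative in the fixed direction $e_ie_j^\top-e_je_i^\top$. These fixed directions generate flows that preserve Haar measure, so the divergence of our field is $\sum_{i,j}\partial_{ij}Y_{ij}$.

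A term $B_1XB_2$ in (9) contributes $\mathrm{tr}(B_1)\mathrm{tr}(B_2)-\mathrm{tr}(B_1^\top B_2)$ to this sum. The divergence is therefore
$$
y(k-y)-z^2+\big\{-y+\|Y\|_F^2+x^2\,\mathrm{tr}(P'P)\big\}.\tag{11}
$$
By (8), the expression in braces has absolute value at most $|y|+2xz$.

For this field, $\|X\|\le x$ and $\|X\|_F\le2\sqrt{xz}$. Thus (8)–(10) give
$$
\|\dot Y\|_*\le2xz+x^2z+x^2z\le4x^2z,\qquad|\dot z|\le x^2z.\tag{12}
$$

*Step 3: change of variables.* Let $\gamma\in(0,1)$ be a small multiple of $\varepsilon$, to be fixed below, and set $\eta=\gamma^2$. Take $1\le x\le h$, and let $\ell=k+|y|+z$, evaluated at a starting point $O$.

Follow the flow for a time $u$ with $|u|\le\gamma/x^2$. By (12), each of $y$, $z$ and $\|Y\|_*$ changes by at most $C\gamma\ell$. Since $x\le\gamma k$, the divergence (11) stays within $C\gamma\ell^2$ of the starting value of $y(k-y)-z^2$. The rate of change of $\varphi$ is at most $2\beta k\|Y\|_*+C\gamma\ell^2$ in absolute value, with $Y$ also evaluated at the starting point.

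For a sufficiently large absolute constant $C_1$, define
$$
\mathcal E_\pm=\big\{\pm[y(k-y)-z^2]>C_1\gamma\ell^2+2\beta k\|Y\|_*\big\}.
$$
The logarithmic rate at which the flow expands probability is the divergence plus the rate of change of $\varphi$. Along trajectories from $\mathcal E_+$ this rate is at least $\gamma k^2$, and along those from $\mathcal E_-$ it is at most $-\gamma k^2$. The flow for time $\pm\gamma/x^2$ is a diffeomorphism, and it multiplies the probability of $\mathcal E_\pm$ by at least $\exp(\gamma^2k^2/x^2)$. The image has probability at most one, so
$$
P(\mathcal E_\pm)\le\exp(-\gamma^2k^2/h^2).
$$

Let $\mathcal X=\{h,h/2,h/4,\dots\}\cap[1,\infty)$. Except with probability $6(\log h)e^{-\eta k^2/h^2}$, we have for all $x\in\mathcal X$
$$
\big|(y-k/2)^2+z^2-k^2/4\big|\le C_1\gamma\ell^2+2\beta k\|Y\|_*.\tag{13}
$$

*Step 4: conclusion.* Assume (13), and let $z_*$ be the largest value of $z$ over $x\in\mathcal X$. A singular value $\sigma$ of $R$ contributes at most $\min(\sigma,h)$ to $\|Y\|_*$. If $\sigma\ge2$, there is $x'\in\mathcal X$ with $x'\le\min(\sigma,h)\le2x'$, and then $\min(\sigma,h)\le4x'\sigma^2/(\sigma^2+x'^2)$. Hence
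$$
\|Y\|_*\le2k+4|\mathcal X|z_*,\qquad\text{and so}\qquad2\beta k\|Y\|_*\le C\gamma k(k+z_*).
$$

Also $\ell^2\le C\{k^2+(y-k/2)^2+z^2\}$. For small $\gamma$, (13) therefore gives
$$
(y-k/2)^2+z^2\le k^2/2+C\gamma kz_* .
$$
At the maximizing $x$ this shows $z_*\le k$. It follows that $\ell\le Ck$ and $|y(k-y)-z^2|\le C\gamma k^2$ for every $x\in\mathcal X$.

Now take $x=h$ and suppose $\|R\|_F^2\le\eta kh$. Summing over the singular values of $R$,
$$
z\le\|R\|_F^2/h\le\gamma k,\qquad|\mathrm{tr}\,R-y|\le\sum\frac{\sigma^3}{\sigma^2+h^2}\le\frac{\|R\|_F^2}{2h}\le\gamma k .
$$
Thus $\tau=\mathrm{tr}(R)/k$ satisfies $|\tau(1-\tau)|\le C\gamma$. Since $\mathrm{dist}(\tau,\{0,1\})\le2|\tau(1-\tau)|$, it suffices to choose $\gamma\le\varepsilon/(2C)$. $\square$

**Proof of Lemma 3.** Define
$$
\mathcal C=\mathrm{span}(e_1,\dots,e_m)+\mathrm{range}(\Sigma V_1^\top),\qquad\mathcal R=\mathrm{span}(e_1,\dots,e_m)+\mathrm{range}(\Sigma U_1^\top).
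$$
Both have dimension between $m$ and $3m$. The space $\mathcal C$ is independent of $U$. By Lemma 1, with probability at least $1-e^{-m}$ we have $\|U_1v\|^2\le C(m/p_1)\|v\|^2$ on $\mathcal C$. For large $K$ this gives $\|U_2v\|^2\ge(1-\varepsilon)\|v\|^2$ on $\mathcal C$, which proves the first claim. The same argument applies to $V_2$ on $\mathcal R$.

Write $\Sigma=\Sigma'+\Sigma''$, where $\Sigma'$ retains the first $m$ diagonal entries. The columns of $\Sigma'-\Pi\Sigma$ lie in $\mathcal C$ and its rows lie in $\mathcal R$. Hence
$$
\|U_2(\Sigma'-\Pi\Sigma)V_2^\top\|_F\ge(1-\varepsilon)\|\Sigma'-\Pi\Sigma\|_F .
$$
Replacing $\Sigma'$ by $\Sigma$ changes each side by at most $\|\Sigma''\|_F=t_m$. Now use (3). $\square$

**Proof of Lemma 4.** We have $\hat S=|S|^{1/2}(\mathrm{sign}\,S+B)|S|^{1/2}$, so the first claim follows from Sylvester's law of inertia. The difference of the projections is $(2\pi)^{-1}$ times the integral over $u\in\mathbb R$ of
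$$
(\hat S-iu)^{-1}-(S-iu)^{-1}=-T_uB\big\{I+|S|(S-iu)^{-1}B\big\}^{-1}T_u,
$$
where $T_u=|S|^{1/2}(S-iu)^{-1}$. The factor between the two copies of $T_u$ has norm at most $\varepsilon/(1-\varepsilon)$. Moreover $\int\|T_uv\|^2du=\int\|T_u^*v\|^2du=\pi\|v\|^2$. By the Cauchy–Schwarz inequality, the difference has norm at most $\varepsilon/\{2(1-\varepsilon)\}\le\varepsilon$. $\square$

## S2 Proofs of the Results in the Main Paper

### Proof of Proposition 1

We construct an action of $SO(k)$ that leaves both Gram matrices unchanged, and then apply Lemma 2 on each orbit.

Condition on $V$, which fixes $A_{\bullet1}^\top A_{\bullet1}=V_1\Sigma^2V_1^\top$. Pad $\Sigma$ with zeros to size $p_1\times p_1$, and pad $V_1$ with zero columns accordingly. Realize $U_1$ as the first $d$ columns of $(GG^\top)^{-1/2}G$, where $G$ is an $m_1\times p_1$ standard Gaussian matrix.

*Step 1: an isotropic subspace.* Let $j_0$ be the first index of $W$. By (1), at least one $\lambda\in\{\sigma^2_{\lceil p_1/4\rceil},\sigma^2_{\lceil3p_1/4\rceil}\}$ satisfies $|\sigma_{j_0}^2-\lambda|\ge\sigma_{j_0}^2/3$. Put $B=\Sigma^2-\lambda I$, so that
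$$
A_{1\bullet}A_{1\bullet}^\top=(GG^\top)^{-1/2}\,GBG^\top\,(GG^\top)^{-1/2}+\lambda I.\tag{14}
$$
The diagonal matrix $\Delta=B_W/B_{j_0j_0}$ satisfies $\|\Delta-I\|\le6\delta\le1/4$ when $\eta$ is small.

For $i\le p_1/4$, the $i$th diagonal entry of $B$ is nonnegative and the $(p_1+1-i)$th is nonpositive. The plane spanned by these two coordinates thus contains a unit vector $v$ with $v^\top Bv=0$. Discard the planes that meet $W$, and let $\mathcal I$ be the span of the remaining vectors. Then $\mathcal I\perp\mathbb R^W$, $\dim\mathcal I\ge\lfloor p_1/4\rfloor-k$, and $v^\top Bv'=0$ for all $v,v'\in\mathcal I$.

*Step 2: conditioning.* Let $G'$ be obtained by projecting the rows of $G$ onto $(\mathcal I\oplus\mathbb R^W)^\perp$. Condition on $G'$, and set
$$
\mathcal I_0=\{v\in\mathcal I:\ G'Bv=0,\ V_1\Sigma v=0\}.
$$
Then $n:=k+\dim\mathcal I_0\ge\lfloor p_1/4\rfloor-4m\ge p_1/5$. Condition further on the restriction of $G$ to $\mathcal I\cap\mathcal I_0^\perp$.

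What remains random are the restrictions $G_W$ and $G_0$ of $G$ to $\mathbb R^W$ and $\mathcal I_0$. In orthonormal bases these are independent standard Gaussian matrices. Put $\Gamma=G_WG_W^\top+G_0G_0^\top$. By the construction of $\mathcal I_0$,
$$
\begin{aligned}
GG^\top&=\text{fixed}+\Gamma,\\
GBG^\top&=\text{fixed}+G_WB_WG_W^\top,\\
G\Sigma V_1^\top&=\text{fixed}+G_W(\Sigma V_1^\top)_{[W,:]}.
\end{aligned}\tag{15}
$$

The matrix $\Xi=\Gamma^{-1/2}G_W$ is independent of $\Gamma$ and is distributed as an $m_1\times k$ corner of an $n\times n$ Haar matrix. Its density is proportional to $\det(I-\Xi^\top\Xi)^{\nu/2}$ on $\{\|\Xi\|<1\}$, where $\nu=n-m_1-k-1$ (Eaton, 1989, Chapter 7).

Put $\tilde\Xi=\Xi\Delta^{1/2}$ and $H=\tilde\Xi^\top\tilde\Xi$. Condition on $\Gamma$ and on the orbit of $\tilde\Xi$ under right multiplication by $SO(k)$. This action preserves Lebesgue measure. So $\tilde\Xi=\tilde\Xi_0O$ for any base point $\tilde\Xi_0$ of the orbit, where $O$ has density proportional to $\det(\Delta-H)^{\nu/2}$ on $\{H\prec\Delta\}$.

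By (14) and (15), both Gram matrices are constant on the orbit. For a separated pair, $M$, $N$ and $F$ are therefore constant as well.

*Step 3: the tilt is small.* Condition (4) gives $\delta m\le\sqrt{mk}$. By Lemma 1, the event
$$
\mathcal G_W=\big\{\|nH-m_1I\|\le C(\sqrt{mk}+k)\big\}
$$
has probability at least $1-e^{-k}$. It is a union of orbits and does not involve the pair. For large $K$ it implies $\|H\|\le1/4$, so $\Delta-H\succeq I/2$ on the whole orbit.

Up to a constant, the log density is $\varphi=(\nu/2)\log\det(\Delta-H)$. Along $Oe^{uX}$ we have $\dot H=HX-XH$. With brackets denoting commutators,
$$
\dot\varphi=-\tfrac\nu2\,\mathrm{tr}\big\{[(\Delta-H)^{-1},H]X\big\},
$$
$$
\|[(\Delta-H)^{-1},H]\|\le4\|[\Delta,H]\|\le8\,\|\Delta-I\|\,\|H-\tfrac{m_1}nI\| .
$$
Thus on $\mathcal G_W$ the hypothesis of Lemma 2 holds with $\beta=C\delta(1+\sqrt{m/k})$.

*Step 4: the form of $\Pi_W$.* Put
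$$
a=M^\top(GG^\top)^{-1/2}\Gamma^{1/2}\tilde\Xi_0,\qquad f=\Delta^{-1/2}F_{[W,:]} .
$$
By (15), the core equals $Z_0+aOf$ with $Z_0$ constant on the orbit. By (3),
$$
R:=\Delta^{-1/2}\Pi_W\Delta^{1/2}=f(Z_0+aOf)^{-1}aO .
$$
If the core is singular on the whole orbit, there is nothing to prove. Otherwise choose the base point so that $Z_0+af$ is invertible, and set $R_0=f(Z_0+af)^{-1}a$. Writing the core as $(Z_0+af)+a(O-I)f$, the push-through identity gives
$$
R=R_0\{I+(O-I)R_0\}^{-1}O
$$
whenever the core is invertible.

This is the matrix of Lemma 2. Moreover $\mathrm{tr}\,R=\mathrm{tr}\,\Pi_W$ and $\|R\|_F\le2\|\Pi_W\|_F$. Apply Lemma 2, decrease $\eta$ by an absolute factor, and average over the conditioning. $\square$

### Proof of Theorem 1

Let $\eta_0\le1$ be the constant of Proposition 1 for $\varepsilon_0=\varepsilon/4$. Put $h=9c^2/\eta_0$ and $k=\lceil K_1\sqrt b\rceil$. We choose first $K_1$ large, then $\eta$ small and $K$ large. In particular $k\ge K_1\log m$, and $k/m$ is as small as we wish.

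Every window of size $k$ inside $(r,d]$ satisfies (4) for large $m$, because (5) gives
$$
\delta\big(1+\sqrt{m/k}\big)\le2\eta\sqrt k/b^{1/4}\le2\eta\sqrt{2K_1}.
$$
We work on the intersection of three events.

* The conclusion of Lemma 3 holds with $\varepsilon_0$.
* For every window $W$ of size $k$, $\ \|(U_1)_{[:,W]}\|^2\le2m_1/p_1$.
* For every window of size $k$ inside $(r,d]$ and every pair in the list, $\mathcal G_W$ holds and the exceptional event of Proposition 1 does not.

By Lemma 1, Lemma 3 and Proposition 1, the probability that one of these fails is at most
$$
2e^{-m}+2de^{-k}+6\,d\,2^b(\log h)e^{-\eta_0k^2/h^2}\le1/m .
$$

Consider a $c$-stable pair in the list. Since $D=U_2F(M^\top U_1F)^{-1}$, Lemma 3 gives $\|F(M^\top U_1F)^{-1}\|\le2c\sqrt{p_1/m_1}$. By (3), $\|\Pi_W\|\le3c$ for every window of size $k$. Hence $|\Pi_{jj}|\le3c$ for all $j$, and $\|\Pi_W\|_F^2\le\eta_0kh$.

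It follows that $\tau_W$ is within $\varepsilon_0$ of $0$ or $1$ for every such window in $(r,d]$. Shifting the window by one index changes $\tau_W$ by at most $6c/k<1/2$. So all these averages are close to the same value.

If that value were one, tiling $(r,d]$ by windows would give
$$
2m\ge\mathrm{tr}\,\Pi\ge\tfrac34(d-r-k)-3c(r+k).
$$
This is false for large $K$, since $r,k\le m$. Hence $|\tau_W|\le\varepsilon_0$ for all the wind
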